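\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}

\title{Limits of graph recovery for network SDEs with a common
Lipschitz interaction under small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a network of stochastic differential equations can be if its graph is to be recovered from $n$ runs on a fixed time interval, at noise level $\ep\to0$. Each of the $p$ nodes has a fixed number $k\ge2$ of parents, all edges share one known Lipschitz interaction function, and the nuisance drift is of order at most $\ep$. Put $L=\log(1/\ep)$ and $\Lambda=\exp\sqrt{2L\log k}$. For every such interaction, and all bounded initial values independent of the graph, we prove that a random graph cannot be recovered, even partially, when $\log p\gg n\sqrt L\,\Lambda$.

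We then construct interactions, with initial laws depending on $\ep$, that nearly attain this bound whenever $p\ge\Lambda^9$. For $k\ge3$ and $\log p\le c_0n\Lambda$, a minimum-distance estimator exactly recovers a random graph with $2k$ known node classes and unknown weights bounded away from zero. For $k\ge2$ and $\log p\le nL^{-3}\Lambda$, it recovers almost all parent sets of a uniformly random graph with unit weights. For the best Lipschitz interaction, the largest random network recoverable from one run therefore has $\log\log p=\sqrt{2L\log k}+O(\log L)$.
\end{abstract}

\section{Introduction}

In a system of interacting units, the path of each unit carries traces of the units that drive it. Graph recovery uses these traces to find the parents of every node. A larger network offers more candidate parents, while the observation window usually stays the same. The size of a recoverable network is thus limited by the amount of information that one short path can hold.

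Network stochastic differential equations \cite{II} give a model in which this question can be made precise. Iafrate, Yoshida and Iacus \cite{IYI} study them with small noise and a growing number $p$ of nodes. When all edges share one interaction function, the principal part of their model is
\[
dX^i_t=\Big\{\psi_0(X^i_t)+\sum_{j\in N_i}\theta^{ij}\psi(X^i_t,X^j_t)\Big\}dt+\ep\,dw^i_t,
\qquad i=1,\dots,p,
\]
where $\psi_0,\psi$ are known Lipschitz functions and $N_i$ is the set of parents of $i$. They recover the graph from $n$ runs by a minimum-distance estimator followed by an adaptive Lasso. The balance conditions of their recovery theorem \cite[Theorem 5.3(ii)]{IYI} imply $p=o(\ep^{-1/2})$ and $n/p^6\to\infty$.

We determine how far these restrictions could be relaxed, by any estimator and for the most favourable interaction, when the in-degree $k$ is fixed. The answer involves
\begin{equation}\label{eq:Lambda}
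L=\log(1/\ep),\qquad \Lambda=\exp\sqrt{2L\log k}.
\end{equation}
The quantity $\Lambda$ grows faster than every power of $L$ and more slowly than every power of $1/\ep$.

The first result is a lower bound. For every Lipschitz interaction common to all edges, and bounded initial values independent of the graph, a run carries $O(\sqrt L\,\Lambda)$ nats per node about the graph. Recovery of a random graph is therefore impossible when $\log p\gg n\sqrt L\,\Lambda$. Time regularity of the drift alone would only bound this information by a power of $1/\ep$. The improvement comes from the fact that each path is driven by $k$ paths of the same kind, which gives a recursion for the metric entropy.

The main difficulty is to show that $\Lambda$ is the correct scale. Analytic interactions, including linear ones, carry only $O(L^2)$ nats per node and run. We construct Lipschitz interactions under which every node relays the initial values of its distant ancestors. The construction follows a simple count. A node has about $k^\ell$ ancestors of generation $\ell$, and writing $k^\ell$ numbers into a path in unit time reduces their amplitude by a factor $k^{-\ell}$. After $m$ generations a path displays $k^m$ numbers at amplitude about $k^{-m^2/2}$. This amplitude reaches the noise level when $k^m=\Lambda$.

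We give two versions, both for $p\ge\Lambda^9$ and with initial laws depending on $\ep$. The first gives exact recovery for $\log p\le c_0n\Lambda$, within a factor $O(\sqrt L)$ of the lower bound. It concerns random graphs with known node classes, $k\ge3$, and unknown weights bounded away from zero. A $C^\infty$ variant works for $\log p\le n\exp(\sqrt L/\log L)$. The second concerns uniformly random graphs with $k\ge2$, unit weights and i.i.d.\ initial values. It recovers almost all parent sets for $\log p\le nL^{-3}\Lambda$. Both versions allow $n=1$, so a single run can identify a network with far more than any power of $1/\ep$ nodes.

The closest earlier lower bounds are due to Bento, Ibrahimi and Montanari \cite{BIM}; see also \cite{BI}. For stationary diffusions with sparse linear or Lipschitz drift and a fixed noise level, they show that an observation time of order $\log p$ is necessary. Related bounds are known for linear Gaussian networks in discrete time \cite{KH} and for Hawkes networks \cite{Hawkes}. Sparse Ornstein--Uhlenbeck drifts are estimated from repeated paths in \cite{Nak}, and noiseless identifiability of sparse linear systems from one path is studied in \cite{CBK}. Pan and B\"olcskei \cite{PB} bound the metric entropy of classes of ODEs as the vector field varies in a given dimension. Here the interaction is fixed and the dimension is unbounded. To our knowledge, neither the lower bound at scale $\Lambda$ nor an example reaching that scale was known.

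Several of our tools are classical. Minimum-distance estimation under small noise is developed in \cite{Kut}. We pass from entropy to information as in Yang and Barron \cite{YB}, and our iteration of a smoothing estimate resembles dimension bounds for attractors \cite{MP}. The examples use alternating clocks to carry out discrete steps with an ODE \cite{Bra}, Bennett's device of undoing a computation \cite{Ben}, and linear network coding \cite{LYC}. Identifying a vertex of a random graph by a signature of its neighbourhood goes back at least to \cite{BES}.

Section \ref{sec:model} describes the model and two graph ensembles. Section \ref{sec:lower} states the lower bound, and Section \ref{sec:examples} the examples. All proofs are in Section \ref{sec:proofs}.

\section{Network SDE model}\label{sec:model}

Fix $k\ge2$ and $K\ge1$, and let $\ep\in(0,1/e]$. The integers $p$ and $n$ may depend on $\ep$. We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the supremum norm on $[0,1]$. The letter $C$ denotes constants depending only on $k$ and $K$.

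A \emph{network} is a matrix $\theta\in[-1,1]^{p\times p}$ with zero diagonal such that each parent set $N_i=\{j:\theta^{ij}\ne0\}$ has at most $k$ elements. Put
\[
S^i(x,\theta)=\psi_0(x^i)+\sum_{j\in N_i}\theta^{ij}\psi(x^i,x^j).
\]
For $a\in[n]$, $i\in[p]$ and $t\in[0,1]$ we observe
\begin{equation}\label{eq:sde}
dX^{a,i}_t=\Big\{S^i(X^a_t,\theta)+\ep^\alpha\sum_{j\in N_i}V^{ij}(t,X^{a,i}_t,X^{a,j}_t)\Big\}dt+\ep\,dw^{a,i}_t,
\qquad X^{a,i}_0=x_0^{a,i}.
\end{equation}
The $w^{a,i}$ are independent standard Wiener processes, and the $V^{ij}$ are unknown continuous functions. This is the repeated-measurements model of \cite[Section 4.2]{IYI} with known self-dynamics, a common interaction function and constant diffusion coefficient. We always assume the following.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The functions $\psi_0$, $\psi$ and $V^{ij}(t,\cdot)$ are $K$-Lipschitz for the maximum norm, and their absolute values at the origin are at most $K$. Moreover $\alpha\ge1$.
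\item\label{A2} The initial values lie in $[-K,K]$. The array $x_0$, the network $\theta$ and the array $w$ are mutually independent.
\end{enumerate}

We use two ensembles of random networks. Each contains $\exp\{(1+o(1))kp\log p\}$ graphs.

\begin{example}[Uniform ensemble]\label{ex:U}
The $N_i$ are independent uniform $k$-subsets of $[p]\setminus\{i\}$, and every edge has weight $1$. Let $\Theta_{\rm U}$ be the set of these networks.
\end{example}

\begin{example}[Typed ensemble]\label{ex:T}
The nodes are split into $2k$ known classes, indexed by $(d,c)\in\{0,1\}\times[k]$, whose sizes differ by at most one. We call $d$ the \emph{side} of a node. A node $i$ on side $d$ has one parent $\pi_c(i)$ in each class $(1-d,c)$, and these parents are chosen independently and uniformly. The edge weights are arbitrary functions of the graph with $\theta_{\min}\le|\theta^{ij}|\le1$, where $\theta_{\min}>0$ is fixed. Let $\Theta_{\rm T}$ be the compact set of these networks.
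\end{example}

\paragraph{Measurement model and estimator.}
For a network $\vartheta$, let $z^a(\vartheta)$ solve
\begin{equation}\label{eq:ode}
\dot z^{a,i}_t=S^i(z^a_t,\vartheta),\qquad z_0^{a,i}=x_0^{a,i}.
\end{equation}
By Gronwall's inequality, $\|z^{a,i}(\vartheta)\|+\|\dot z^{a,i}(\vartheta)\|\le C$. Define
\[
\cH(\vartheta)=\max_{i\in[p]}\frac1n\sum_{a=1}^n\big\|X^{a,i}-z^{a,i}(\vartheta)\big\|.
\]
For $n=1$ this is the loss of \cite{IYI} with $r=\infty$. A \emph{minimum-distance estimator} $\wh\theta$ is a measurable minimizer of $\cH$ over $\Theta_{\rm U}$ or $\Theta_{\rm T}$. We write $\wh N_i$ for its parent sets.

\begin{lemma}\label{lem:noise}
There is $C_0=C_0(k,K)\ge1$ such that $D^{a,i}=\|X^{a,i}-z^{a,i}(\theta)\|$ satisfies
\[
E\big[\exp\{D^{a,i}/(C_0\ep)\}\,\big|\,\theta,x_0\big]\le2 .
\]
Moreover, $P[\cH(\theta)>C_0\ep(1+2n^{-1}\log p)]\le1/p$.
\end{lemma}
\noindent See Section \ref{pf:noise} for the proof.

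\section{General lower bound for graph recovery}\label{sec:lower}

Fix $\psi_0$ and $\psi$. Let $\cZ\subset C^1[0,1]$ be the set of all coordinates of solutions of \eqref{eq:ode}, over all sizes $p$, all networks and all initial values in $[-K,K]$. Although $p$ is unrestricted, this set has small entropy.

\begin{lemma}\label{lem:entropy}
There is a set $\mathcal B\subset C[0,1]$ with $\log|\mathcal B|\le C\sqrt L\,\Lambda$ such that $\min_{b\in\mathcal B}\|\dot z-b\|\le C\ep$ for every $z\in\cZ$.
\end{lemma}
\noindent See Section \ref{pf:entropy} for the proof. Below, $I$ denotes mutual information and $X$ is the whole observation, including the initial values.

\begin{theorem}\label{thm:lower}
Suppose that \ref{A1} and \ref{A2} hold.
\begin{enumerate}[label=(\roman*)]
\item (Information) For every law of the network,
\[
I(\theta;X)\le C\,np\,\sqrt L\,\Lambda .
\]
\item (Recovery) Let $\theta$ be drawn from the uniform or the typed ensemble, with $p>4k^2$. For any estimators $\widetilde N_i\subset[p]$ with $|\widetilde N_i|\le k$,
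\[
\frac1p\sum_{i=1}^pP\big[\widetilde N_i\cap N_i\ne\emptyset\big]\le\frac{C\,n\sqrt L\,\Lambda}{\log(p/4k^2)} .
\]
\end{enumerate}
\end{theorem}
\noindent See Section \ref{pf:lower} for the proof. If $\log p/(n\sqrt L\Lambda)\to\infty$, a list of $k$ candidates thus misses all parents of a typical node, and the probability of exact recovery tends to zero. The initial values may be chosen by the experimenter and may be dependent across nodes and runs.

\begin{remark}\label{rem:analytic}
Suppose that $\psi_0$ and $\psi$ are real analytic. Picard iteration in the maximum norm then extends all functions in $\cZ$ holomorphically, with a uniform bound, to a fixed complex neighbourhood of $[0,1]$. Such a class, and the class of its derivatives, has $\ep$-entropy $O(L^2)$ \cite{KT}. The proof of Theorem \ref{thm:lower} then gives both bounds with $L^2$ in place of $\sqrt L\Lambda$, and with constants that also depend on $\psi_0$ and $\psi$.
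\end{remark}

\section{Interactions that nearly attain the bound}\label{sec:examples}

We first show how an autonomous scalar interaction can carry out a list of instructions. We then state the recovery results for the two ensembles.

\subsection{Programs}\label{sec:programs}

Give each node a colour $\gamma_i\in\Gamma=\{0,\dots,q-1\}$. A \emph{program of amplitude} $\rho>0$ is a finite list of instructions, indexed by $h=1,2,\dots$. Instruction $h$ consists of
\begin{itemize}
\item a length $s^{(h)}\ge\rho$,
\item a set $W_h\subset\Gamma$ of writing colours,
\item $1$-Lipschitz functions $F_{h,\gamma}:\mathbb R\to[-\rho,\rho]$, one for each $\gamma\notin W_h$.
\end{itemize}
We require $4\sum_hs^{(h)}=1$ and put $t_h=4(s^{(1)}+\dots+s^{(h)})$. Fix a smooth $g\ge0$ supported in $[1,3]$ with integral one, and let $g_h(t)=g((t-t_{h-1})/s^{(h)})$. The program acts on a vector $u\in\mathbb R^p$ by
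\begin{equation}\label{eq:program}
\dot u^i_t=1_{\{\gamma_i\in W_h\}}\sum_{j:\,\gamma_j\notin W_h}\theta^{ij}\,g_h(t+u^j_t)\,F_{h,\gamma_j}(u^j_t-u^i_t),
\qquad t\in[t_{h-1},t_h].
\end{equation}
A node $j$ that is being read does not move during the instruction. Hence, if $|u^j|\le\rho$, we have the exact identity
\begin{equation}\label{eq:gate}
\int_{t_{h-1}}^{t_h}g_h(t+u^j_t)\,dt=s^{(h)} .
\end{equation}

\begin{lemma}\label{lem:realize}
For each large $m$, let a program with at most $2m^2$ colours and a number $\lambda_m\in(0,4^{-m}]$ be given. There are compactly supported functions $\psi_0,\psi$, vanishing at the origin and Lipschitz with an absolute constant, with the following property. For every large $m$, every network and every colouring, if $u$ solves \eqref{eq:program} for the $m$th program and $\max_i\|u^i\|$ is at most its amplitude, then
\begin{equation}\label{eq:embed}
z^i_t=2^{-m}+\lambda_m\,(4\gamma_i+t+u^i_t)
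\end{equation}
solves the measurement equation $\dot z^i=S^i(z,\theta)$.
\end{lemma}
\noindent See Section \ref{pf:realize} for the proof. One pair $(\psi_0,\psi)$ contains all the programs, and the initial values select which one is run.

Both examples use the same schedule. Suppose that lists of instructions $O^+_{\ell,c}$ and $O^-_{\ell,c}$ are given for $\ell\in[m]$ and $c\in[k]$. Let $\cR_{m+1}$ be empty, and define recursively
\begin{equation}\label{eq:schedule}
\cR_\ell=\big(O^+_{\ell,1},\ \cR_{\ell+1},\ O^-_{\ell,1},\ \dots,\ O^+_{\ell,k},\ \cR_{\ell+1},\ O^-_{\ell,k}\big).
\end{equation}
The list $\cR_1$ contains $2k^\ell$ operations of level $\ell$. In our examples $O^-_{\ell,c}$ undoes $O^+_{\ell,c}$, so every $\cR_\ell$ restores the state at which it began. For each word $\sigma=c_1\cdots c_\ell$ with $\ell\le m$, the program therefore passes through the state
\[
u_\sigma=O^+_{\ell,c_\ell}\circ\dots\circ O^+_{1,c_1}(u_0),
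\]
at a time that does not depend on the network.

\subsection{Exact recovery with unknown weights}

A \emph{walk} is a sequence of nodes in which each step goes from a node to one of its parents. Let $j\in N_i$ and $j'\notin\{i,j\}$. Call a node $v$ \emph{$R$-private} for $(i,j,j')$ if exactly one walk of length at most $R$ leads from $\{i,j,j'\}$ to $v$, and this walk starts at $j$ and has length $R$.

\begin{lemma}\label{lem:private}
Let $k\ge3$ and $R\ge2$. In the typed ensemble, with probability at least $1-Ck^{8R}/p$, every such triple has at least $k^R/3$ nodes that are $R$-private.
\end{lemma}
\noindent See Section \ref{pf:private} for the proof. In the next two theorems, $K$ is any fixed number that is at least the absolute constant of Lemma \ref{lem:realize}. The limits are taken as $\ep\to0$ and are uniform over the nuisance functions allowed by \ref{A1}.

\begin{theorem}\label{thm:typed}
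Let $k\ge3$, let $\theta$ be drawn from the typed ensemble, and assume $p\ge\Lambda^9$. In each case below there are compactly supported $\psi_0,\psi$ depending only on $k$, and independent initial values whose laws depend only on $\ep,k,K,\theta_{\min}$ and the class of the node, such that
\[
P\big[\wh N_i=N_i\text{ for all }i\in[p]\big]\to1,
\]
uniformly over the weights.
\begin{enumerate}[label=(\roman*)]
\item (Lipschitz interaction) The functions are Lipschitz, and $\log p\le c_0\,n\Lambda$ for a constant $c_0=c_0(k,K,\theta_{\min})>0$.
\item (Smooth interaction) The functions are $C^\infty$, and $\log p\le n\exp(\sqrt L/\log L)$.
\end{enumerate}
\end{theorem}
\noindent See Section \ref{pf:typed} for the proof. The condition $p\ge\Lambda^9$ holds for small $\ep$ whenever $p$ exceeds a fixed positive power of $1/\ep$.

\subsection{Recovery of uniformly random graphs}

Known classes can be dispensed with at the cost of a power of $L$. For $m\ge2$, let $\cA_i$ be the set of endpoints of the walks of length $m$ from $i$. Call $i$ \emph{regular} if
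\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} the walks of length at most $2m$ from $i$ have distinct endpoints;
\item\label{R2} each node outside $N_i$ reaches at most $k^{m-2}$ points of $\cA_i$ within $m-1$ steps.
\end{enumerate}

\begin{lemma}\label{lem:regular}
In the uniform ensemble, each node is regular with probability at least $1-Ck^{4m}/p$.
\end{lemma}
\noindent See Section \ref{pf:regular} for the proof.

\begin{theorem}\label{thm:uniform}
Let $k\ge2$ and let $\theta$ be drawn from the uniform ensemble. There are compactly supported Lipschitz functions $\psi_0,\psi$, depending only on $k$, and laws $\mu_\ep$ on $[0,1]$ with the following property. If the $x_0^{a,i}$ are i.i.d.\ with law $\mu_\ep$, and
\[
p\ge\Lambda^9,\qquad\log p\le nL^{-3}\Lambda,
\]
then $\max_{i}P[\wh N_i\ne N_i]\to0$.
\end{theorem}
\noindent See Section \ref{pf:uniform} for the proof.

\begin{remark}
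For $n=1$, Theorems \ref{thm:lower} and \ref{thm:uniform} place the limit for the best Lipschitz interaction at $\log\log p=\sqrt{2L\log k}+O(\log L)$. In terms of $p$, the critical noise level is
\[
\ep=\exp\Big\{-(1+o(1))\frac{(\log\log p)^2}{2\log k}\Big\}.
\]
\end{remark}

\begin{remark}[Scope]
The lower bound applies to every common Lipschitz interaction, whether or not the covariance condition (L) of \cite{IYI} holds. It does not cover arbitrary pair-dependent functions $\psi^{ij}$. The recovery theorems concern the interactions constructed here, and their initial laws depend on $\ep$. These interactions vanish at the initial states, so (L) fails for them, and the graph is identified from the later part of the paths. The factor $\sqrt L$ between Theorems \ref{thm:lower} and \ref{thm:typed}(i) remains open.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

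\emph{(i).} Since $x_0$ is independent of $\theta$, we have $I(\theta;X)=I(\theta;X\mid x_0)$. Fix $x_0$ and let $P_\theta$ be the conditional law of $X$ given $\theta$. Take $\mathcal B$ from Lemma \ref{lem:entropy}. For $b\in\mathcal B^{np}$, let $Q_b$ be the law of
\[
\Big(x_0^{a,i}+\int_0^tb^{a,i}_s\,ds+\ep w^{a,i}_t\Big)_{a,i,t},
\]
and let $Q$ be the uniform mixture of these laws.

Given $\theta$, choose $b$ with $\|b^{a,i}-\dot z^{a,i}(\theta)\|\le C\ep$ for all $a,i$. By \ref{A1}, the drift of $X^{a,i}$ differs from $b^{a,i}$ by at most $C(\ep+D^{a,i}+\sum_{j\in N_i}D^{a,j})$. Girsanov's formula and Lemma \ref{lem:noise} give
\[
\KL(P_\theta\|Q_b)\le\frac C{\ep^2}\sum_{a,i}E\Big[\Big(\ep+D^{a,i}+\sum_{j\in N_i}D^{a,j}\Big)^2\,\Big|\,\theta,x_0\Big]\le Cnp .
\]
Since $Q\ge|\mathcal B|^{-np}Q_b$, it follows that $\KL(P_\theta\|Q)\le np(C+\log|\mathcal B|)$. Mutual information is at most the average of $\KL(P_\theta\|Q)$ over $\theta$. This proves (i).

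\emph{(ii).} In both ensembles the $N_i$ are independent, so $\sum_iI(N_i;X)\le I(\theta;X)$. Also $P[j\in N_i]\le4k/p$ for all $i,j$. Under the product of the laws of $N_i$ and $X$, the event $\{\widetilde N_i\cap N_i\neq\emptyset\}$ therefore has probability at most $4k^2/p$. Applying the data-processing inequality to its indicator yields
\[
I(N_i;X)\ge P\big[\widetilde N_i\cap N_i\ne\emptyset\big]\log(p/4k^2)-\log2 .
\]
Average over $i$ and use (i). \qed

\subsection{Two estimates for the examples}\label{pf:common}

Suppose that $\log p\le n\Lambda$. Suppose also that, for every network in the parameter set, the solution of \eqref{eq:ode} has the form \eqref{eq:embed}. Write $u^a$ and $\wh u^a$ for the program states in run $a$ under $\theta$ and $\wh\theta$. By Lemma \ref{lem:noise}, with probability at least $1-1/p$,
\[
\cH(\wh\theta)\le\cH(\theta)\le3C_0\ep\Lambda .
\]
On this event $n^{-1}\sum_a\|\wh u^{a,v}-u^{a,v}\|\le6C_0\ep\Lambda/\lambda_m$ for every node $v$. Put
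\begin{equation}\label{eq:eta}
\eta=24(k+1)C_0\,\ep\Lambda/\lambda_m .
\end{equation}
Each node has $\|\wh u^{a,v}-u^{a,v}\|>\eta$ in at most $n/(4k+4)$ runs. Thus the following event has probability at least $1-1/p$:
\begin{enumerate}[label=(E)]
\item\label{E} For every set of at most $k+1$ nodes, there are at least $3n/4$ runs in which $\|\wh u^{a,v}-u^{a,v}\|\le\eta$ for all $v$ in the set.
\end{enumerate}

Next, $m\log\Lambda\le L+\frac12m^2\log k$ by the arithmetic--geometric mean inequality. Equivalently,
\begin{equation}\label{eq:amgm}
\ep\,k^{m^2/2}\le(k^m/\Lambda)^m\qquad(m\ge1).
\end{equation}
We omit the run index when working within one run.

\subsection{Proof of Theorem \ref{thm:typed}}\label{pf:typed}

\paragraph{Step 1: the program.}
The colours are the $2k$ classes. Let $\beta=\beta_m\in(0,1]$, and put
\[
s_\ell=\frac1{16mk^\ell},\qquad\rho=s_m .
\]
Fix a smooth $1$-Lipschitz function $\phi$ with $|\phi|\le1$, bounded derivatives of all orders, and $\phi(y)=y$ for $|y|\le1/2$.

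For each $d\in\{0,1\}$ we define one pass of the schedule \eqref{eq:schedule}. In pass $d$, the operation $O^\pm_{\ell,c}$ is a single instruction of length $s_\ell$. Its writing colours are the classes of side $d+m-\ell$ modulo $2$. It uses the function $F(y)=\pm\beta\rho\,\phi(y/\rho)$ for class $c$ of the other side, and $F=0$ for the remaining classes. The program is pass $0$ followed by pass $1$. Its duration is $2\sum_{\ell=1}^m2k^\ell\cdot4s_\ell=1$.

Take $\psi_0,\psi$ from Lemma \ref{lem:realize}. The initial values are given by \eqref{eq:embed} at $t=0$, with the $u^{a,i}_0$ independent and uniform on $[-\rho/8,\rho/8]$. The numbers $\beta_m$, $\lambda_m$ and $m=m(\ep)$ are chosen in Steps 4 and 5.

To solve \eqref{eq:program}, first replace $\phi$ by the identity. A writing node $i$ reads only $j=\pi_c(i)$. By \eqref{eq:gate}, the operation $O^\pm_{\ell,c}$ multiplies $u^i-u^j$ by $\exp(\mp\beta\theta^{ij}s_\ell)$. So $O^-_{\ell,c}$ undoes $O^+_{\ell,c}$, and the latter acts by
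\begin{equation}\label{eq:linear}
u^i\longmapsto u^i+\kappa\,(u^j-u^i),\qquad
\kappa=1-e^{-\beta\theta^{ij}s_\ell},\qquad
\tfrac12\beta\theta_{\min}s_\ell\le|\kappa|\le1 .
\end{equation}
At any time, the state is obtained from $u_0$ by at most one map per level of the form \eqref{eq:linear}, with $s_\ell$ possibly replaced at each node by a number in $[0,s_\ell]$. Such a map has norm at most $2e^{s_\ell}-1\le e^{2s_\ell}$ for the maximum norm. Hence $|u^i_t|\le\rho/4$ throughout, and $\phi$ is only evaluated where it is the identity. We have therefore found the solution of \eqref{eq:program}, and \eqref{eq:embed} holds for every network in $\Theta_{\rm T}$.

\paragraph{Step 2: a wrong parent forces many near-equalities.}
We will have $k^m\le\Lambda$. Since $p\ge\Lambda^9$, the conclusion of Lemma \ref{lem:private} with $R=m-1$ holds with probability tending to one. Condition on such a network.

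Suppose that \ref{E} holds and that $\wh\theta$ assigns to some node $i$ a $c$th parent $j'\ne j=\pi_c(i)$. Consider the pass in which $i$ writes at level $m$. For all words $\sigma$ of length $m-1$,
\[
u^i_{\sigma c}-u^i_\sigma=\kappa\,(u^j_\sigma-u^i_\sigma),\qquad
\wh u^i_{\sigma c}-\wh u^i_\sigma=\wh\kappa\,(\wh u^{j'}_\sigma-\wh u^i_\sigma),
\]
where $\kappa$ and $\wh\kappa$ depend neither on $\sigma$ nor on the run. Apply \ref{E} to $\{i,j,j'\}$, and round $\wh\kappa$ to a point $\kappa'\in\eta\mathbb Z\cap[-1,1]$. In at least $3n/4$ runs,
\begin{equation}\label{eq:near}
\big|\kappa(u^j_\sigma-u^i_\sigma)-\kappa'(u^{j'}_\sigma-u^i_\sigma)\big|\le5\eta
\qquad\text{for all }\sigma\in[k]^{m-1}.
\end{equation}
Since $\eta\ge\ep$, there are at most $3/\ep$ possible values of $\kappa'$.

\paragraph{Step 3: probability of the near-equalities.}
Fix $i,c,j',\kappa'$ and a run. By \eqref{eq:linear}, for $|\sigma|=m-1$ and any node $y$, the value $u^y_\sigma$ is a linear form in the initial values of the nodes within $m-1$ steps of $y$.

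Let $v$ be $(m-1)$-private for $(i,j,j')$. Then $v=\pi_{c_1}\circ\dots\circ\pi_{c_{m-1}}(j)$ for exactly one word $\sigma=c_1\cdots c_{m-1}$. To pass from $v$ to $j$, a value must advance one edge at every level. Hence $u_0^v$ occurs in \eqref{eq:near} only for this $\sigma$, and only through $\kappa u^j_\sigma$. The sides alternate along the walk, as do the writing sides. The coefficient of $u^v_0$ is therefore a product of one factor from \eqref{eq:linear} for each level, and its absolute value is at least
\[
\Pi=\prod_{\ell=1}^m\frac{\beta\theta_{\min}s_\ell}2=\Big(\frac{\beta\theta_{\min}}{32m}\Big)^mk^{-m(m+1)/2}.
\]
Distinct private nodes correspond to distinct words. Condition on the initial values at all other nodes. Then \eqref{eq:near} confines each private value to an interval of length at most $10\eta/\Pi$. These values are independent and uniform on intervals of length $\rho/4$. Suppose that
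\begin{equation}\label{eq:ratio}
\frac{40\eta}{\rho\Pi}\le e^{-m}.
\end{equation}
Then \eqref{eq:near} has probability at most $\exp(-mk^{m-1}/3)$ in each run, independently over runs. We take a union bound over $i,c,j',\kappa'$ and the set of runs. The probability that \ref{E} holds and some parent is wrong is at most
\begin{equation}\label{eq:union}
3k\,p^2\,\ep^{-1}\,2^n\exp\big(-nmk^{m-1}/4\big).
\end{equation}

\paragraph{Step 4: proof of (i).}
Take $\beta_m=1$ and $\lambda_m=4^{-m}$. Let $m$ be the largest integer with $k^m\le\Lambda/(A\sqrt L)$, where $A\ge1$ is a constant. Then $m\sim\sqrt{2L/\log k}$. For small $\ep$ we have $m\le\sqrt{2L}$ and $\Lambda\le k^{2m}$. By \eqref{eq:eta} and \eqref{eq:amgm},
\[
\frac{40\eta}{\rho\Pi}\le\ep\,k^{m^2/2}(C_1m)^m\le\Big(\frac{\sqrt2\,C_1}{A}\Big)^m,
\]
where $C_1\ge1$ depends only on $k,K,\theta_{\min}$. The choice $A=4C_1$ gives \eqref{eq:ratio}.

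By maximality of $m$, we have $mk^{m-1}\ge m\Lambda/(k^2A\sqrt L)\ge c_*\Lambda$ for a constant $c_*>0$. Put $c_0=\min(1,c_*/16)$. Then \eqref{eq:union} is at most
\[
3k\exp\big(L+n\log2-c_*n\Lambda/8\big),
\]
which tends to zero because $\Lambda/L\to\infty$.

\paragraph{Step 5: proof of (ii).}
Take $\beta_m=\exp\{-m(\log m)^2\}$ and $\lambda_m=m^{-m}$. We use the explicit formulas \eqref{eq:fm} and \eqref{eq:psi} below. The $m$th summands of $\psi$ and $\psi_0$ are smooth. For each $r\ge0$, their derivatives of order $r$ are bounded by constant multiples of
\[
\beta_m(\lambda_m\rho)^{1-r}=\beta_m\{16m(mk)^m\}^{r-1}
\qquad\text{and}\qquad\lambda_m2^{mr},
\]
respectively. Both bounds are summable in $m$, so $\psi$ and $\psi_0$ are $C^\infty$.

Choose $m=\lceil\sqrt L/\log L\rceil$. For small $\ep$ we have $k^m\le\Lambda$ and $m^2(\log m)^2\le(\frac14+o(1))L$. Therefore
\[
\log\frac{40\eta}{\rho\Pi}=-L+m^2(\log m)^2+O(m^2+\sqrt L)\le-L/2\le-m,
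\]
which is \eqref{eq:ratio}. Finally, $\log p\le ne^m\le nk^m$ and $k^m/L\to\infty$, so \eqref{eq:union} tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}\label{pf:uniform}

\paragraph{Step 1: the program.}
Choose a prime $q\in[m^2,2m^2]$, and write $\langle r\rangle\in\{0,\dots,q-1\}$ for the residue of an integer $r$. Put
\[
s_\ell=\frac1{8qmk^\ell},\qquad\rho=s_m,\qquad
\delta_0=\frac\rho{2kq},\qquad\delta_\ell=\frac{s_\ell\,\delta_{\ell-1}}{2q}.
\]
Each ratio $\delta_{\ell-1}/\delta_\ell$ is an integer multiple of $q$.

The operation $O^\pm_{\ell,c}$ consists of $q$ instructions of length $s_\ell$, in which each colour in turn is the only writing colour. All of them use the functions defined by
\[
F_\gamma(y)=\pm\frac{\delta_{\ell-1}}{2q}\,\langle\gamma^{c-1}r\rangle
\qquad\text{if }\Big|\frac y{\delta_{\ell-1}}-r\Big|\le\frac14,\quad r\in\mathbb Z,
\]
and by linear interpolation elsewhere, with $0^0=1$. These functions are $1$-Lipschitz and bounded by $\rho$. The program is $\cR_1$, whose duration is $\sum_{\ell=1}^m2k^\ell q\cdot4s_\ell=1$.

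Take $\psi_0,\psi$ from Lemma \ref{lem:realize} with $\lambda_m=4^{-m}$. Let $m$ be the largest integer with $k^m\le L^{-3}\Lambda$, so that $m\sim\sqrt{2L/\log k}$. In each run, give each node an independent uniform colour $\gamma_i$ and an independent uniform digit $b^i_\emptyset\in\{0,\dots,q-1\}$, and put $u^i_0=\delta_0b^i_\emptyset$. Formula \eqref{eq:embed} at $t=0$ defines $\mu_\ep$.

We claim that, for $|\sigma|=\ell-1$,
\begin{equation}\label{eq:digits}
u_{\sigma c}=u_\sigma+\delta_\ell\,b_{\sigma c},\qquad
b^i_{\sigma c}=\sum_{j\in N_i:\,\gamma_j\ne\gamma_i}\big\langle\gamma_j^{c-1}(b^j_\sigma-b^i_\sigma)\big\rangle\in[0,kq).
\end{equation}
By induction, $u^i_\sigma/\delta_{\ell-1}$ is an integer congruent to $b^i_\sigma$ modulo $q$. Since $kq\delta_\ell\le\delta_{\ell-1}/4$, every $F_{\gamma_j}(u^j-u^i)$ is constant on the box $u_\sigma+[0,kq\delta_\ell]^p$. By \eqref{eq:gate}, the operation $O^+_{\ell,c}$ moves node $i$ monotonically by $\delta_\ell b^i_{\sigma c}$, without leaving this box, and $O^-_{\ell,c}$ moves it back. This proves the claim.

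It also shows that $0\le u^i_t\le kq\sum_{\ell}\delta_\ell\le\rho$ throughout. Hence \eqref{eq:embed} holds for every network in $\Theta_{\rm U}$.

\paragraph{Step 2: a node displays the digits of its ancestors.}
Fix $i$. By Lemma \ref{lem:regular}, it is regular with probability tending to one. Condition on such a graph. By \ref{R1}, each node within $m$ steps of $i$ has a well-defined depth.

Call a node \emph{distinguishing} in a run if it and its parents have $k+1$ distinct colours. Call a point of $\cA_i$ \emph{clear} if the $m$ nodes before it on the walk from $i$ are distinguishing. Each point fails to be clear with probability at most $mk^2/q\le k^2/m$.

Call a run \emph{good} if at most $k^{m-2}/2$ points of $\cA_i$ are not clear. By Markov's inequality, a run fails to be good with probability at most $2k^4/m$. Hence at least $3n/4$ runs are good with probability at least $1-8k^4/m$. Condition on such colours.

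Let $J$ be a set of clear points in a run, and fix all initial digits outside $J$. We claim that
\begin{equation}\label{eq:inject}
(b^v_\emptyset)_{v\in J}\longmapsto(b^i_\sigma\bmod q)_{|\sigma|=m}\quad\text{is injective.}
\end{equation}
The recursion \eqref{eq:digits} is linear modulo $q$. It thus suffices to show that an input supported in $J$ with zero output is zero. For such an input, \ref{R1} gives $b^v_\sigma\equiv0$ whenever $v$ has depth $r$ and $|\sigma|<m-r$.

Suppose that $v$ is distinguishing, has depth $r<m$, and also satisfies $b^v_\sigma\equiv0$ for all $|\sigma|=m-r$. Then, for $|\sigma|=m-r-1$,
\[
\sum_{j\in N_v}\gamma_j^{c-1}b^j_\sigma\equiv0\pmod q\qquad(c\in[k]).
\]
The Vandermonde matrix of this system is invertible modulo $q$, so $b^j_\sigma\equiv0$ for all $j\in N_v$. Start at $i$ and repeat this argument along the walk to any $v\in J$. We obtain $b^v_\emptyset\equiv0$, which proves \eqref{eq:inject}.

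\paragraph{Step 3: excluding wrong parent sets.}
We have $\delta_m=\delta_0(16q^2m)^{-m}k^{-m(m+1)/2}$, and $\Lambda\le k^{2m}$ for small $\ep$. By \eqref{eq:eta} and \eqref{eq:amgm},
\[
\eta/\delta_m\le\ep\,k^{m^2/2}(Cm^5)^m\le(Cm^5L^{-3})^m<1
\]
for small $\ep$, because $m=O(\sqrt L)$.

Suppose that \ref{E} holds and that $\wh N_i=M\ne N_i$. All $u^v_\sigma$ and $\wh u^v_\sigma$ are multiples of $\delta_m$. In at least $3n/4$ runs they therefore coincide for all $\sigma$ and all $v\in M\cup\{i\}$, and so do the corresponding digits. Applying \eqref{eq:digits} to $\wh\theta$, we find at least $n/2$ good runs in which the true digits satisfy
\begin{equation}\label{eq:false}
b^i_{\sigma c}\equiv\sum_{j\in M:\,\gamma_j\ne\gamma_i}\gamma_j^{c-1}(b^j_\sigma-b^i_\sigma)\pmod q
\qquad(\sigma\in[k]^{m-1},\ c\in[k]).
\end{equation}

Now fix a $k$-set $M\neq N_i$ and a good run. Within $m-1$ steps, the node $i$ reaches no point of $\cA_i$, and each of its parents reaches $k^{m-1}$ points. By \ref{R2}, the number of points of $\cA_i$ not reached from $M\cup\{i\}$ within $m-1$ steps is at least
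\[
k^m-(k-1)k^{m-1}-k^{m-2}\ge k^{m-2}.
\]
Let $J$ consist of the clear points among them, so that $|J|\ge k^{m-2}/2$. The right side of \eqref{eq:false} does not depend on the initial digits in $J$. By \eqref{eq:inject}, the probability of \eqref{eq:false} is at most $q^{-|J|}$.

The digits are independent over runs. Taking a union bound over $M$ and the set of runs, and using $\log p\le nk^{m+1}$, we bound the probability that \ref{E} holds and $\wh N_i\ne N_i$ by
\[
p^k\,2^n\,q^{-nk^{m-2}/4}\le\exp\big\{n\big(k^{m+2}+\log2-\tfrac14k^{m-2}\log q\big)\big\}.
\]
This tends to zero because $q\to\infty$. None of the bounds depends on $i$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{pf:noise}

Fix $\theta$, $x_0$ and a run, and put $y^i_t=|X^i_t-z^i_t(\theta)|$. By \ref{A1} and the bound on $z$, we have, coordinatewise,
\[
y_t\le\xi+\int_0^tGy_s\,ds,\qquad\xi^i=\ep\,(C+\|w^i\|).
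\]
Here $G$ is a nonnegative matrix that depends only on the graph and has row sums at most $5kK$. Iteration gives $y_t\le e^G\xi$. Thus $D^{a,i}$ is at most $e^{5kK}$ times a fixed convex combination of the $\xi^j$. The first assertion follows from Jensen's inequality and the Gaussian tail of $\|w^j\|$.

Given $\theta$ and $x_0$, the runs are independent. Therefore
\[
P\Big[\sum_aD^{a,i}>C_0\ep\,(n+2\log p)\Big]\le2^ne^{-n}p^{-2}\le p^{-2}.
\]
A union bound over $i$ proves the second assertion. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}\label{pf:entropy}

We use the following classical bound \cite{KT}. For $0<\delta\le B$, the set
\[
\{f\in C^1[0,1]:\|f\|+\|\dot f\|\le B\}
\]
can be covered by $\exp(CB/\delta)$ sets of uniform diameter at most $\delta$.

Put $r_\ell=k^{-\ell(\ell+1)/2}$. Let $H_\ell$ be the logarithm of the least number of sets of diameter at most $r_\ell$ that cover $\cZ$. Since $\cZ$ is bounded in $C^1$, each $H_\ell$ is finite and $H_0\le C$.

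For each $z\in\cZ$ fix one representation
\[
\dot z=\psi_0(z)+\sum_{c=1}^k\vartheta_c\,\psi(z,y_c),\qquad z_0=x,
\]
with $y_c\in\cZ$, $|\vartheta_c|\le1$ and $|x|\le K$. Missing parents are given weight zero. Suppose that the data $(x,\vartheta_c,y_c)$ of $z$ and $z'$ differ by at most $r_\ell$ in every component. Then $|\dot z_t-\dot z'_t|\le C(|z_t-z'_t|+r_\ell)$, and Gronwall's inequality gives
\begin{equation}\label{eq:smoothing}
\|z-z'\|+\|\dot z-\dot z'\|\le Cr_\ell .
\end{equation}
Grouping paths according to their data, we partition $\cZ$ into at most
\begin{equation}\label{eq:cells}
e^{kH_\ell}(C/r_\ell)^{k+1}\le\exp\{kH_\ell+C(1+\ell^2)\}
\end{equation}
cells, within each of which \eqref{eq:smoothing} holds.

Each cell lies in a translate of a $C^1$ ball of radius $Cr_\ell$. It can therefore be covered by $\exp(Cr_\ell/r_{\ell+1})=\exp(Ck^{\ell+1})$ sets of diameter at most $r_{\ell+1}$. Since $k\ge2$, the term $1+\ell^2$ is $O(k^{\ell+1})$, and we obtain
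\[
H_{\ell+1}\le kH_\ell+Ck^{\ell+1}.
\]
Dividing by $k^{\ell+1}$ and summing gives $H_\ell\le C(\ell+1)k^\ell$.

Take $\ell=\lceil\sqrt{2L/\log k}\rceil$. Then $r_\ell\le\ep$ and $k^\ell\le k\Lambda$. Let $\mathcal B$ contain the derivative of one path from each cell of this level. The assertion follows from \eqref{eq:smoothing} and \eqref{eq:cells}. \qed

\subsection{Proof of Lemma \ref{lem:realize}}\label{pf:realize}

Fix a smooth $\chi$ that equals $1$ on $[-1,2]$ and is supported in $(-3/2,5/2)$. For the $m$th program define
\begin{equation}\label{eq:fm}
f_m(x,y)=\sum_h\sum_{\gamma\in W_h}\sum_{\gamma'\notin W_h}
\chi(x-4\gamma)\,g_h(y-4\gamma')\,F_{h,\gamma'}\big((y-4\gamma')-(x-4\gamma)\big).
\end{equation}
Each summand is Lipschitz with an absolute constant, because $|g_h'|\le\sup|g'|/s^{(h)}$ and $|F_{h,\gamma'}|\le\rho\le s^{(h)}$. The summands have disjoint supports, contained in $[-2,4q]^2$. The Lipschitz constant of a sum of functions with disjoint supports is at most twice the supremum of their constants. Thus the $f_m$ are uniformly Lipschitz.

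Fix a smooth $\chi_0$ that equals $1$ on $[0.9,1.1]$ and is supported in $(0.8,1.2)$. Summing over $m$ so large that $8m^24^{-m}\le2^{-m}/10$, set
\begin{equation}\label{eq:psi}
\psi(x,y)=\sum_m\lambda_m\,f_m\Big(\frac{x-2^{-m}}{\lambda_m},\frac{y-2^{-m}}{\lambda_m}\Big),
\qquad
\psi_0(x)=\sum_m\lambda_m\,\chi_0(2^mx).
\end{equation}
In both sums the supports are disjoint and the Lipschitz constants are bounded by an absolute constant. Both functions are compactly supported and vanish at the origin.

Let $z$ be given by \eqref{eq:embed}. Then $2^mz^i_t\in[0.9,1.1]$. Only the $m$th summands in \eqref{eq:psi} contribute, and $\psi_0(z^i_t)=\lambda_m$. Since $t+u^i_t$ and $t+u^j_t$ lie in $[-1,2]$, only $\gamma=\gamma_i$ and $\gamma'=\gamma_j$ contribute to $\psi(z^i_t,z^j_t)$, and the factor $\chi$ equals $1$. Finally, $|u^j_t|\le\rho\le s^{(h)}$ implies that $g_h(t+u^j_t)=0$ unless $t\in(t_{h-1},t_h)$. By \eqref{eq:program},
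\[
S^i(z_t,\theta)=\lambda_m(1+\dot u^i_t)=\dot z^i_t ,
\]
as required. \qed

\subsection{Proof of Lemma \ref{lem:private}}\label{pf:private}

Fix three distinct nodes and place them at depth $0$. Explore their ancestors in breadth-first order, revealing one at a time the parents of every node of depth less than $R$. At most $6k^R$ edges are revealed. Call an edge a \emph{collision} if it leads to a node that has already been discovered. The other revealed edges form a forest.

Each revealed edge is a collision with conditional probability at most $Ck^R/p$. Four or more collisions thus have probability at most $(Ck^{2R}/p)^4$. By a union bound over triples, with probability at least $1-Ck^{8R}/p$ every exploration has at most three collisions.

On this event, explore from $(i,j,j')$, where $j\in N_i$. Consider the $k^R$ walks of length $R$ from $j$. Say that a collision $x\to y$ \emph{spoils} such a walk in either of two cases:
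\begin{itemize}
\item it is the first collision used by the walk;
\item the walk lies in the forest and visits $y$, and the depth of $y$ exceeds that of $x$ by one.
\end{itemize}

An unspoiled walk lies in the forest and ends at a node $v$ of depth $R$. Any walk of length at most $R$ from a root to $v$ must gain one unit of depth at every step. Tracing it backwards from $v$, each step must be a forest edge, since otherwise that step would spoil the original walk. The two walks therefore coincide, and $v$ is private. Distinct unspoiled walks have distinct endpoints.

If $x$ has depth $0$, the collision $x\to y$ spoils only walks whose first step goes to $y$. There are at most $k^{R-1}$ of these. If $x$ has positive depth, each of the two cases determines at least the first two steps, so at most $2k^{R-2}\le k^{R-1}$ walks are spoiled. One of the collisions is $i\to j$, and it spoils no walk. At least $k^R-2k^{R-1}\ge k^R/3$ walks remain. \qed

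\subsection{Proof of Lemma \ref{lem:regular}}\label{pf:regular}

Exploring to depth $2m$ from $i$ reveals at most $2k^{2m}$ edges. Each leads to an already discovered node with conditional probability at most $Ck^{2m}/p$. Thus \ref{R1} fails with probability at most $Ck^{4m}/p$.

Let $\cT$ be the set of nodes within $m$ steps of $i$. Given $\cT$, the parent sets of the nodes outside $\cT$ are still independent and uniform. For $v\notin\cT$, explore to depth $m-1$ from $v$, without expanding nodes of $\cT$. The probability that two or more revealed edges enter $\cT$ is at most $(Ck^{2m}/p)^2$. Hence, with probability at least $1-Ck^{4m}/p$, there is at most one entering edge for every $v\notin\cT$.

Assume this and \ref{R1}. A walk of length at most $m-1$ from a node of $\cT$ of depth $r$ ends in $\cA_i$ exactly when its length is $m-r$. There are at most $k^{m-r}$ such walks, and there are none if $r=0$. This gives the bound in \ref{R2} for all nodes of $\cT\setminus N_i$.

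For $v\notin\cT$, all walks to $\cA_i$ of length at most $m-1$ first enter $\cT$ at the same node, after at least one step. Its depth $r$ must satisfy $1+(m-r)\le m-1$, so $r\ge2$. Again at most $k^{m-2}$ points are reached, and \ref{R2} holds. \qed

\begin{thebibliography}{99}

\bibitem{BES} L.~Babai, P.~Erd\H{o}s and S.~M.~Selkow, ``Random graph isomorphism,'' \emph{SIAM J. Comput.}, vol.~9, 1980.

\bibitem{Ben} C.~H.~Bennett, ``Logical reversibility of computation,'' \emph{IBM J. Res. Develop.}, vol.~17, 1973.

\bibitem{BI} J.~Bento and M.~Ibrahimi, ``Support recovery for the drift coefficient of high-dimensional diffusions,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014.

\bibitem{BIM} J.~Bento, M.~Ibrahimi and A.~Montanari, ``Information theoretic limits on learning stochastic differential equations,'' in \emph{Proc. IEEE ISIT}, 2011. arXiv:1103.1689.

\bibitem{Bra} M.~S.~Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~138, 1995.

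\bibitem{CBK} C.~Casolo, S.~Becker and N.~Kilbertus, ``Identifiability challenges in sparse linear ordinary differential equations,'' arXiv:2506.09816, 2025.

\bibitem{II} F.~Iafrate and S.~M.~Iacus, ``Ergodic network stochastic differential equations,'' arXiv preprint, 2024.

\bibitem{IYI} F.~Iafrate, N.~Yoshida and S.~M.~Iacus, ``Network inference for SDEs with diverging dimension under small noise,'' arXiv preprint, October 2026.

\bibitem{KH} X.~Kang and B.~Hajek, ``Lower bounds on information requirements for causal network inference,'' arXiv:2102.00055, 2021.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, 1959.

\bibitem{Kut} Yu.~A.~Kutoyants, \emph{Identification of Dynamical Systems with Small Noise}. Kluwer, 1994.

\bibitem{LYC} S.-Y.~R.~Li, R.~W.~Yeung and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, 2003.

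\bibitem{Hawkes} J.~Linkerh\"agner, M.~Bortolasi, L.~Baldassari, M.~V.~de~Hoop and I.~Dokmani\'c, ``On minimal observation time for recovering latent Hawkes networks,'' arXiv:2605.08400, 2026.

\bibitem{MP} J.~M\'alek and D.~Pra\v{z}\'ak, ``Large time behavior via the method of $\ell$-trajectories,'' \emph{J. Differential Equations}, vol.~181, 2002.

\bibitem{Nak} S.~Nakakita, ``Sparse estimation for the drift of high-dimensional Ornstein--Uhlenbeck processes with i.i.d.\ paths,'' arXiv:2510.21505, 2025.

\bibitem{PB} Y.~Pan and H.~B\"olcskei, ``Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs,'' arXiv:2606.27285, 2026.

\bibitem{YB} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.

\end{thebibliography}

\end{document}
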